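# The Rate of Convergence of the Shrinking Projection Method for Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shrinking projection method for convex feasibility problems, with exact computations and under Slater's condition. In Hilbert space, if the constraints have $\beta$-Hölder gradients, the squared error is $O(n^{-(1+\beta)/(1-\beta)})$ for $0\le\beta<1$, and the convergence is linear for $\beta=1$. We prove this in a form which covers a class of Bregman projections in reflexive Banach spaces. Our main result is that the Hilbert space exponent cannot be improved, even for two sets in finite dimensions: every larger exponent fails for one fixed pair of sets, in a Euclidean space whose dimension depends on that exponent.

2020 *Mathematics Subject Classification.* 47J25, 65K05, 90C25.

*Key words and phrases.* Bregman projection, convex feasibility problem, cutting plane method, rate of convergence, shrinking projection method.

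## 1. Introduction

Let $X$ be a real reflexive Banach space, and let $K_1,\dots,K_N$ be closed convex subsets of $X$ with nonempty intersection $K$. Reich and Sabach [11, Corollaries 1 and 2] give two algorithms which converge strongly to the Bregman projection $\bar x$ of a given point $x_0$ onto $K$. At each step, both algorithms project the current iterate onto every $K_i$ and obtain from each set a half-space, or *cut*, containing $K$. The first algorithm summarizes the old cuts in one half-space. The second, a version of the shrinking projection method of Takahashi, Takeuchi and Kubota [12], retains all of them.

It is natural to ask what this memory achieves. Suppose that $X$ is finite-dimensional and that $K$ has an interior point. Must the second algorithm converge linearly, or at least faster than every power of $n$?

For a method of the first kind in Euclidean space, Pang [10] proved that $\|x_n-\bar x\|^2=O(1/n)$ under linear regularity. Bounds of this order for cutting plane methods go back to Levitin and Polyak [8]. Pang also gave two lower bounds of order $1/n$ for the objective value. One concerns a method which discards cuts, and the other uses a large dimension and many constraints. Nemirovski's slow example for Kelley's method [7] (see [6, Chapter XV]) depends on the required accuracy and uses subproblems with many solutions. In the positive direction, Pang [9] retained all the supporting half-spaces and proved finite termination for locally conical sets under an interiority condition. Linear rates for related methods are known under smoothness or nondegeneracy assumptions [5, 13, 14]. None of these results decides our question.

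In this paper we show that the answer is negative, and we find the worst-case exponent in terms of the smoothness of the sets. Computations are exact throughout. Under Slater's condition, Theorem 1 gives, in Hilbert space,
$$\|x_n-\bar x\|^2=O\big(n^{-(1+\beta)/(1-\beta)}\big)$$
for constraints with $\beta$-Hölder gradients, $0\le\beta<1$, and linear convergence for $\beta=1$. The case $\beta=0$, in which no smoothness is assumed, is essentially the bound of [8, 10].

Our main result is Theorem 2. For every $s>(1+\beta)/(1-\beta)$, it provides two such sets in a finite-dimensional Euclidean space for which
$$\|x_n-\bar x\|^2\ge cn^{-s}\qquad\text{for all } n\ge1.$$
The dimension depends on $s$ and $\beta$, but not on $n$. In particular, for general convex sets, retaining every cut does not improve the exponent in Pang's bound, even in finite dimensions. Both theorems also apply to the version of the algorithm of [9] which projects onto every set at each step.

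Section 2 collects the facts we need. In Section 3 we prove Theorem 1 and reduce Theorem 2 to a lemma, which is proved in Section 4. Sections 5 and 6 contain consequences for resolvents and for the cutting plane method.

## 2. Preliminaries

**2.1. Some facts about Bregman distances.** As in [11], $f:X\to\mathbb R$ is a Legendre function which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Its Bregman distance is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle ,$$
and $\operatorname{proj}^f_C(x)$ is the minimizer of $D_f(\cdot,x)$ over a nonempty closed convex set $C$.

**Proposition 1** (*cf.* [4, Corollary 4.4]). *If $y=\operatorname{proj}^f_C(x)$ and $z\in C$, then*
$$\langle\nabla f(x)-\nabla f(y),z-y\rangle\le0\quad\text{and}\quad D_f(z,y)+D_f(y,x)\le D_f(z,x).$$

For Theorem 1 we assume that there is $\nu\ge2$ such that on each bounded set, for some $\mu,\eta\in(0,1)$,
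$$D_f(y,x)\ge\mu\|y-x\|^\nu,\qquad D_f(y,x)\le(1-\eta)\langle\nabla f(x)-\nabla f(y),x-y\rangle. \tag{2.1}$$
The second inequality says that $D_f(x,y)$ and $D_f(y,x)$ are comparable (*cf.* the symmetry coefficient of [3]). Condition (2.1) holds for $\frac12\|\cdot\|^2$ in Hilbert space with $\nu=2$. It also holds for $\frac1p\|\cdot\|^p$ in $L^p$, $1<p<\infty$, with $\nu=\max\{2,p\}$.

**2.2. Some facts about smooth constraints.** We write $K_i=\{\varphi_i\le0\}$, where $\varphi_i:X\to\mathbb R$ is convex and bounded on bounded sets. *Slater's condition* requires a point $\hat x$ with $\varphi_i(\hat x)<0$ for all $i$. Closed convex sets with a common interior point can always be represented in this way, by means of Minkowski functionals.

For $0<\beta\le1$, we call $\varphi_i$ *$\beta$-smooth* if it has a gradient which is $\beta$-Hölder on bounded sets. For $\beta=0$ this term imposes no condition. In both cases, on each bounded set,
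$$\varphi_i(z)\le\varphi_i(y)+\langle\xi,z-y\rangle+C\|z-y\|^{1+\beta},\qquad \xi\in\partial\varphi_i(y). \tag{2.2}$$
Here and below, $c$ and $C$ denote positive constants which may change from line to line.

**2.3. An embedding and an extension.** We use a special case of Assouad's embedding theorem, and the convex extension theorem of Azagra, Le Gruyer and Mudarra.

**Proposition 2** (*cf.* [1]). *For each $\alpha\in(0,1)$, there are $A\ge1$ and a sequence $\{w_l\}_{l\in\mathbb N}$ in a finite-dimensional Euclidean space such that $w_0=0$ and*
$$1\le|w_l-w_{l'}|^2\le A|l-l'|^\alpha\qquad(l\ne l').$$

**Proposition 3** (*cf.* [2]). *Let $y_n$ be points of a Euclidean space $Y$, let $G_n$ be affine functions on $Y$, and let $0<\beta\le1$. Suppose that for some $c>0$ and all $m,n$,*
$$G_m(y_m)-G_n(y_m)\ge c\|\nabla G_m-\nabla G_n\|^{1+1/\beta}.$$
*Then there is a convex function $\phi:Y\to\mathbb R$ with a $\beta$-Hölder gradient such that $\phi(y_n)=G_n(y_n)$ and $\nabla\phi(y_n)=\nabla G_n$ for all $n$.*

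## 3. Two Theorems on the Rate of Convergence

Fix $\theta\in[1/2,1]$ and consider the following algorithm:
$$
\begin{cases}
x_0\in X,\qquad C_0=X,\\
y_n^i=\operatorname{proj}^f_{K_i}(x_n),\\
H_n^i=\{z:\langle\nabla f(x_n)-\nabla f(y_n^i),z-y_n^i\rangle\le2(1-\theta)D_f(y_n^i,x_n)\},\\
C_{n+1}=C_n\cap H_n^1\cap\dots\cap H_n^N,\\
x_{n+1}=\operatorname{proj}^f_{C_{n+1}}(x_0),\qquad n=0,1,2,\dots.
\end{cases}\tag{3.1}
$$
For $\theta=1/2$, the three point identity gives $H_n^i=\{z:D_f(z,y_n^i)\le D_f(z,x_n)\}$. Thus (3.1) is then the algorithm of [11, Corollary 2] without errors. For $\theta=1$ in Hilbert space, it is Algorithm 3.1 of [9] with the choice (3.1b). We put
$$\bar x=\operatorname{proj}^f_K(x_0),\qquad \delta_n=D_f(\bar x,x_0)-D_f(x_n,x_0).$$

**Theorem 1.** *Let $f$ be as in Section 2.1 and satisfy (2.1). Let $0\le\beta\le1$, and let $\varphi_1,\dots,\varphi_N$ be $\beta$-smooth and satisfy Slater's condition. Then the sequence (3.1) satisfies $\|x_n-\bar x\|^\nu=O(\delta_n)$. If $1+\beta<\nu$, then*
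$$\delta_n=O\big(n^{-(1+\beta)/(\nu-1-\beta)}\big).$$
*If $\beta=1$ and $\nu=2$, then $\delta_n=O(e^{-cn})$ for some $c>0$.*

**Proof.** By Proposition 1 we have $K\subset C_n$, so the sequence is well defined. Moreover,
$$D_f(\bar x,x_n)\le\delta_n,\qquad D_f(x_m,x_n)\le\delta_n-\delta_m\quad(m\ge n). \tag{3.2}$$
By (2.1) and convexity, $D_f(y,x)\ge c\|y-x\|$ whenever $x$ lies in a fixed bounded set and $\|y-x\|\ge1$. Since $D_f(x_n,x_0)\le\delta_0$ and $D_f(y_n^i,x_n)\le D_f(\bar x,x_n)\le\delta_0$, all the sequences are bounded. The first assertion now follows from (2.1) and (3.2).

If some $x_n$ lies in $K$, then the sequence equals $\bar x$ from that point on. We may therefore assume that $v_n:=\max_i\varphi_i(x_n)>0$ for all $n$. Put $\omega=(1+\beta)/\nu\le1$.

**Claim 1.** *We have $\delta_n\le Cv_n$.*

Let $\epsilon=-\max_i\varphi_i(\hat x)>0$. The point $x_n+\frac{v_n}{v_n+\epsilon}(\hat x-x_n)$ belongs to $K$. The claim follows because $D_f(\cdot,x_0)$ is Lipschitz on bounded sets.

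**Claim 2.** *If $\varphi_i(x_n)>0$ and $m>n$, then*
$$\varphi_i(x_m)\le(1-\eta)\varphi_i(x_n)+C(\delta_n-\delta_m)^\omega .$$

Write $y=y_n^i$. Then $\varphi_i(y)=0$, and by Slater's condition $\nabla f(x_n)-\nabla f(y)$ is a positive multiple of some $\xi\in\partial\varphi_i(y)$. Since $x_m\in H_n^i$, condition (2.1) gives
$$\langle\xi,x_m-y\rangle\le(1-\eta)\langle\xi,x_n-y\rangle\le(1-\eta)\varphi_i(x_n).$$
The same inclusion, with (3.2), gives
$$\mu\|x_m-y\|^\nu\le D_f(x_m,y)\le D_f(x_m,x_n)\le\delta_n-\delta_m .$$
It remains to apply (2.2).

**Claim 3.** *The stated rates hold.*

Let $n<m$ be two times at which the same index $i$ attains the maximum defining $v_n$ and $v_m$. Claim 2 and the convexity of $t\mapsto t^{1/\omega}$ yield a constant $C'>0$ such that $P_n:=v_n^{1/\omega}+C'\delta_n$ satisfies $P_m\le P_n-\eta v_n^{1/\omega}$. By Claim 1 and boundedness, $P_n\le Cv_n$. Hence
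$$P_m\le P_n-cP_n^{1/\omega}.$$
At the $l$-th time belonging to $i$, the value of $P$ is therefore $O(l^{-\omega/(1-\omega)})$ if $\omega<1$, and $O(e^{-cl})$ if $\omega=1$. At least $n/N$ of the first $n$ times belong to a single index, and $\{\delta_n\}$ is nonincreasing. This proves the claim and the theorem. □

We next show that the exponent is the correct one in Hilbert space.

**Theorem 2.** *Let $0\le\beta<1$, $s>(1+\beta)/(1-\beta)$ and $\theta\in[1/2,1]$. There exist a finite-dimensional Euclidean space $X$, two continuously differentiable $\beta$-smooth convex functions satisfying Slater's condition, a point $x_0$ and a constant $c>0$ such that the sequence (3.1), with $f=\frac12\|\cdot\|^2$, satisfies*
$$\|x_n-\bar x\|^2\ge cn^{-s}\quad\text{and}\quad\operatorname{dist}(x_n,K)\ge cn^{-s},\qquad n\ge1.$$
*Moreover, the two gradients at $\bar x$ are linearly independent, and $x_0-\bar x$ is their average.*

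We first prescribe the iterates and the cuts, and only afterwards find the sets. The two sets are labelled by a *sign* $i=\pm1$. If an affine function $g_n^i$ is attached to a point $x_n$, we write
$$v_n^i=g_n^i(x_n)/\theta,\qquad G_n^i=g_n^i+(1-\theta)v_n^i .$$
We call $g_n^i$ a *cut* and $v_n^i=G_n^i(x_n)$ its *level*. For $m\ne n$, we call $v_m^i-G_n^i(x_m)$ a *margin*.

**Lemma 1.** *Let $0<\beta<1$, and let $s,\theta$ be as in Theorem 2. There exist a finite-dimensional Euclidean space $Y$, a sequence $x_n\to0$ in $Y$, affine functions $g_n^{\pm1}$ and $c>0$ such that:*

*(i) $v_n^i>0$, $v_n^i\to0$, and $g_n^i(x_m)\le0$ for $m>n$;*

*(ii) for $m\ge1$, the vector $x_0-x_m$ is a nonnegative combination of gradients of cuts $g_n^i$ with $n<m$ and $g_n^i(x_m)=0$, in which the two signs have equal total weight;*

*(iii) $v_m^i-G_n^i(x_m)\ge c\big(v_m^i+\|\nabla g_n^i-\nabla g_m^i\|^{1+1/\beta}\big)$ for $m\ne n$;*

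*(iv) $\nabla g_n^i\to\xi^i$, where $\xi^{1},\xi^{-1}$ are linearly independent and have average $x_0$;*

*(v) $\|x_0\|=1$, and $\min\{\|x_n\|^2,\langle x_0,x_n\rangle\}\ge cn^{-s}$ for $n\ge1$.*

**Proof of Theorem 2.** Increasing $\beta$ slightly if necessary, we may assume that $\beta>0$. Take the data of Lemma 1. For $\Lambda>0$, put
$$\mu_n^i=\frac{v_n^i}{\Lambda^2+\|\nabla g_n^i\|^2},\qquad p_n^i=x_n-\mu_n^i\nabla g_n^i .$$
The gradients are bounded, so
$$G_m^i(p_m^i)-G_n^i(p_m^i)\ge v_m^i-G_n^i(x_m)-C\Lambda^{-2}v_m^i .$$
By (iii), Proposition 3 applies to $(p_n^i,G_n^i)$ when $\Lambda$ is large. Let $\phi_i$ be the resulting functions. On $X=Y\times\mathbb R$, define
$$\varphi_i(x,w)=\phi_i(x)+i\Lambda w .$$

The point $y_n^i=(p_n^i,-i\Lambda\mu_n^i)$ satisfies
$$\varphi_i(y_n^i)=0,\qquad (x_n,0)-y_n^i=\mu_n^i\nabla\varphi_i(y_n^i).$$
It is therefore the projection of $(x_n,0)$ onto $K_i$, and the corresponding half-space in (3.1) is
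$$H_n^i=\{(x,w):g_n^i(x)+i\Lambda w\le0\}.$$
Conditions (i) and (ii) are now the Karush–Kuhn–Tucker conditions for $(x_m,0)$ to be the projection of $(x_0,0)$ onto $C_m$. The equality of the weights accounts for the last coordinate. By induction, (3.1) generates the sequence $\{(x_n,0)\}$.

Since $y_n^i\to0$, we have $\varphi_i(0)=0$ and $\nabla\varphi_i(0)=(\xi^i,i\Lambda)$. These gradients are linearly independent, which implies Slater's condition. Their average is $(x_0,0)$, so
$$K\subset\{(x,w):\langle x_0,x\rangle\le0\}\quad\text{and}\quad\bar x=0.$$
The estimates follow from (v). □

## 4. Construction of the Cuts

This section proves Lemma 1. The iterates are held in place by two *shallow* cuts, one of each sign. A shallow cut is renewed only at an iterate which almost belongs to its set, so the projection reveals very little. The remaining cuts are *deep*, but exclude little more than the current iterate. Proposition 2 allows infinitely many such cuts to coexist in a fixed dimension.

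Put $q=6$, so that $\theta q\ge3$, and let
$$a=\frac{s+1}{2s}\in(\tfrac12,1),\qquad b=\frac{s\beta}{1+\beta},\qquad \tau_m=m^{-s},\qquad\gamma_m=sm^{-s-1}.$$
The assumption on $s$ means that $b<(s-1)/2$. Choose $\alpha\in(0,1)$ with $b+2\alpha\le(s-1)/2$, and take $A$ and $\{w_l\}$ from Proposition 2. Put $\sigma_m=(-1)^{m/q}$ if $q$ divides $m$, and $\sigma_m=0$ otherwise.

The convex function
$$\Phi(\rho)=1-\frac{\rho^a-a\rho}{1-a},\qquad\rho\ge0,$$
satisfies $\Phi(0)=1$, has a nondegenerate double zero at $1$, and grows linearly at infinity. Hence $\Phi(\rho)\ge\kappa(1-\sqrt\rho)^2$ for some $\kappa\in(0,1/2]$. Set
$$\Gamma(j,m)=(\sqrt{\tau_j}-\sqrt{\tau_m})^2,\qquad \Delta(j,m)=\tau_j\Phi(\tau_m/\tau_j)-\tfrac\kappa2\Gamma(j,m)\ge\tfrac\kappa2\Gamma(j,m).$$

An integer $J\ge8q$, depending only on $s$, will be fixed in Claim 3. Let $Q\ge96AsJ$ be a multiple of $2q$. Until Claim 5, all indices exceed a large threshold chosen after $J$ and $Q$, and $o(1)$ refers to this threshold tending to infinity. The initial points, the inner product and the final numbering come last.

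Our space has four scalar coordinates $h,\zeta,r,t$, and $Q$ blocks of further coordinates. Define $x_m$ by
$$h=(1+\tfrac\kappa2)\tau_m+J\gamma_m,\qquad \zeta=\sqrt{\kappa\tau_m},\qquad r=\frac{\sigma_m\tau_m^a}{1-a},\qquad t=\sigma_m\Big(\frac{\tau_m}{1-a}+J\gamma_m\Big).$$
The block numbered $m\bmod Q$ contains the vector
$$m^{-(s+1)/2-\alpha}(1,w_l,|w_l|^2),\qquad l=\lfloor m/Q\rfloor,$$
and the other blocks vanish.

For a point $z$ with $h(z)<1$, define the affine function
$$\pi_z=h-h(z)-\frac{\zeta(z)}{1-h(z)}\big(\zeta-\zeta(z)\big),$$
and write $\pi_n=\pi_{x_n}$. We also define
$$B_j=h-\sqrt{\kappa\tau_j}\,\zeta-(1-\tfrac\kappa2)\tau_j,\qquad L_j=B_j+\sigma_j(\tau_j^{1-a}r-t),$$
where $L_j$ is used only when $q$ divides $j$. Substitution gives
$$
\begin{aligned}
B_j(x_m)&=\tau_m-\tau_j+J\gamma_m+\tfrac\kappa2\Gamma(j,m),\\
L_j(x_m)&=(1-\sigma_j\sigma_m)B_j(x_m)-\sigma_j\sigma_m\Delta(j,m),\\
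\pi_n&=B_n-J\gamma_n-\frac{h(x_n)\zeta(x_n)}{1-h(x_n)}\big(\zeta-\zeta(x_n)\big).
\end{aligned}\tag{4.1}
$$
In particular, when $m-j$ is bounded,
$$L_j(x_m)=\big[(1-\sigma_j\sigma_m)(J+j-m)+o(1)\big]\gamma_j,\qquad \pi_j(x_m)=(j-m+o(1))\gamma_j. \tag{4.2}$$

Put $c_0=5+a/(1-a)$. We have $\Phi(\rho)\le1+a\rho/(1-a)$ for all $\rho\ge0$, and $\Phi(\rho)\le1-\rho$ on $[0,1]$. Thus (4.1) shows that, if $\sigma_m\ne\sigma_j$,
$$
\begin{aligned}
L_j(x_m)&\le c_0\tau_m-\tfrac12\tau_j,\\
L_j(x_m)&\le2J\gamma_m-\tfrac12(\tau_j-\tau_m)\qquad(m\ge j).
\end{aligned}\tag{4.3}
$$
Since $\Gamma(n,m)\le\tau_n-\tau_m$ for $m\ge n$, it also gives
$$\pi_n(x_m)\le-\tfrac12(\tau_n-\tau_m)\qquad(m\ge n). \tag{4.4}$$

**Claim 1.** *There are linear functions $E_n$ of the block coordinates, with coefficients $O(n^{s-b})$, such that $E_n(x_n)=1$ and $E_n(x_m)=0$ unless $m\equiv n\pmod Q$. For $m\ne n$,*
$$0\le-\gamma_nE_n(x_m)\le\frac{As}{Q}|\tau_n-\tau_m|. \tag{4.5}$$

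Expanding the square shows that a linear function of the block numbered $n\bmod Q$ has the values
$$E_n(x_m)=(n/m)^{(s+1)/2+\alpha}\big(1-|w_{\lfloor n/Q\rfloor}-w_{\lfloor m/Q\rfloor}|^2\big),\qquad m\equiv n\pmod Q.$$
Its coefficients are $O(n^{(s+1)/2+2\alpha})=O(n^{s-b})$. For $m\ne n$, the last factor lies in $[-A|m-n|/Q,0]$. The exponent $(s+1)/2+\alpha$ lies in $[1,s]$. Hence
$$-\gamma_nE_n(x_m)\le\frac{As}{Q}\max\{\tau_n,\tau_m\}\Big(1-\frac{\min\{n,m\}}{\max\{n,m\}}\Big),$$
which implies (4.5).

We now define the shallow cuts. For a multiple $j$ of $q$, let $I_j=\{j-q,\dots,j+6J\}$. The cut of sign $\sigma_j$ at $x_j$ is
$$S_j=L_{j+2q}+\sum_{l\in I_j}c_{jl}E_l,$$
where the coefficients are determined by
$$S_j(x_l)=\begin{cases}J\gamma_j,&j-q\le l\le j,\\ \min\{L_{j+2q}(x_l),0\},&j<l\le j+6J.\end{cases}$$
This is possible because the elements of $I_j$ are distinct modulo $Q$. The level of $S_j$ is $J\gamma_j/\theta$.

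**Claim 2.** *The shallow cuts have the following properties.*

*(a) If $\sigma_m=\sigma_j$ and $m\ne j$, then $S_j(x_m)\le-\Delta(j+2q,m)$.*

*(b) If $\sigma_m\ne\sigma_j$, then $S_j(x_m)\le(c_0+1)\tau_m-\tau_j/3$.*

*(c) If $m>j$, then $S_j(x_m)\le0$, with equality when $m<j+4q$.*

*(d) If $m\notin I_j\cup I_{j-q}$, then $(S_j+S_{j-q})(x_m)\ge(L_{j+2q}+L_{j+q})(x_m)$.*

By (4.2), $|c_{jl}|\le3J\gamma_l$, and $c_{jl}\le0$ for $l\ne j$. Furthermore,
$$\frac{c_{jj}}{\gamma_j}=J+o(1),\qquad \frac{c_{j,j-q}}{\gamma_j}=-J-6q+o(1),\qquad \frac{c_{j,j+q}}{\gamma_j}=-2J-2q+o(1).$$
Hence every $E_l$ has a nonpositive coefficient in $S_j+S_{j-q}$. Together with Claim 1, this proves (d).

If $l\ne j$ and $\sigma_l=\sigma_j$, then $c_{jl}=0$ by (4.1). Since $2q$ divides $Q$ and $E_j(x_m)\le0$ for $m\ne j$, this proves (a).

For $m\notin I_j$, at most one $l\in I_j$ is congruent to $m$ modulo $Q$. For that $l$ we have $|l-j|\le6J$ and $|m-j|\ge Q-6J$, and so $|\tau_l-\tau_m|\le2|\tau_j-\tau_m|$. Thus (4.5) gives
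$$S_j(x_m)\le L_{j+2q}(x_m)+\tfrac1{16}|\tau_j-\tau_m|.$$
This inequality also holds for $m\in I_j\setminus\{j\}$, because $c_{jm}\le0$. Now (b) follows from (4.3).

For $m>j+6J$ with $\sigma_m\ne\sigma_j$, the same inequality and (4.3) give
$$S_j(x_m)\le(2J+q)\gamma_j-\tfrac7{16}(\tau_j-\tau_m)<0,$$
since $\tau_j-\tau_m\ge(6J-o(1))\gamma_j$. The other cases of the inequality in (c) follow from (a) and the definition. The equality follows from (4.2) and $L_{j+2q}(x_{j+2q})=0$. This proves Claim 2.

Next we define the deep cuts. For a multiple $j$ of $q$ and $j<n<j+2q$, the cut $g_n$ of sign $\sigma_j$ at $x_n$ will have level
$$v_n=(c_0+3)e^{\theta(j+2q-n)}\tau_n .$$
We omit the sign from the notation. For $j<n\le j+q$, define a cut of the *first kind* by
$$R_n=\pi_{n+1}-\tfrac12(S_j+S_{j-q}),\qquad \lambda_n=\frac{\pi_{n+1}(x_n)}{\theta v_n},\qquad g_n=S_j+\frac{R_n}{\lambda_n}.$$
For $j+q<n<j+2q$, define a cut of the *second kind* by
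$$G_n=S_j-\tau_n+(v_n+\tau_n)E_n,\qquad g_n=G_n-(1-\theta)v_n.$$
By Claim 2(c), both kinds have the prescribed level. Each point now has exactly one cut of each sign, and exactly one cut of the first kind.

For a cut of the first kind, $\lambda_n$ is positive and of order $1/n$, and
$$\pi_{n+1}=\lambda_ng_n+(\tfrac12-\lambda_n)S_j+\tfrac12S_{j-q}. \tag{4.6}$$
All three cuts on the right vanish at $x_{n+1}$, and each sign has total weight $1/2$.

**Claim 3.** *The integer $J$ can be chosen so that every deep cut satisfies*
$$G_n(x_m)\le S_j(x_m)+\tfrac\kappa8\tau_m-\tau_n\qquad(m\ne n), \tag{4.7}$$
*except when the cut is of the first kind and $j<m<j+2q$. In that case,*
$$g_n(x_m)=\theta v_n(n+1-m+o(1)). \tag{4.8}$$

For the second kind, (4.7) follows from Claim 1. For the first kind, (4.8) follows from Claim 2(c) and (4.2). Three ranges of $m$ remain.

Suppose first that $j-2q\le m\le j$. One of $S_j(x_m)$ and $S_{j-q}(x_m)$ equals $(J+o(1))\gamma_n$, and the other is at least $-o(\gamma_n)$. Hence
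$$R_n(x_m)\le(3q+1-J/2+o(1))\gamma_n\le(1-q+o(1))\gamma_n .$$

Suppose next that $j+2q\le m\le j+6J$. By (4.2) and the definition of the shallow cuts,
$$\tfrac12(S_j+S_{j-q})(x_m)\ge\big(\min\{0,J+j+q-m\}-o(1)\big)\gamma_n .$$
Again $R_n(x_m)\le(1-q+o(1))\gamma_n$. In both ranges,
$$G_n(x_m)-S_j(x_m)\le v_n(1-\theta q+o(1))\le-\tau_n .$$

Finally, suppose that $m\notin I_j\cup I_{j-q}$. By Claim 2(d), $R_n(x_m)\le R_n^0(x_m)$, where
$$R_n^0=\pi_{n+1}-\tfrac12(L_{j+2q}+L_{j+q}).$$
The coordinates $h$ and $t$ cancel in $R_n^0$. Using (4.1) and $\tau_n^2=o(\gamma_n)$, we obtain
$$R_n^0=\gamma_n\big[-J+O(1)+O(\tau_n^{-1/2})\,\zeta+O(\tau_n^{-a})\,r\big], \tag{4.9}$$
with implied constants depending only on $s$. Thus, with $\rho=\tau_m/\tau_n$ and a constant $c_1$ depending only on $s$,
$$R_n(x_m)\le\gamma_n[c_1(1+\rho^a)-J].$$
Let $V=(c_0+3)e^{2q}$. Since $\gamma_n/\lambda_n=(1+o(1))\theta v_n$ and $\tau_n\le v_n\le V\tau_n$,
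$$G_n(x_m)-S_j(x_m)\le\tau_n\big[V+2Vc_1(1+\rho^a)-J/4\big].$$
As $a<1$, we can fix $J$ so that the bracket is at most $\kappa\rho/8-1$ for all $\rho\ge0$. This proves Claim 3.

**Claim 4.** *Consider cuts of the same sign $i$ at $x_n$ and $x_m$, where $m\ne n$.*

*(a) The margin $v_m^i-G_n^i(x_m)$ is at least $c(\gamma_n+\gamma_m+\Gamma(n,m))$ if both cuts are shallow, and at least $c(\tau_n+\tau_m)$ otherwise.*

*(b) If $g_n^i$ is deep and $m>n$, then $g_n^i(x_m)\le-c\tau_n$, apart from the equality at $x_{n+1}$ for cuts of the first kind.*

*(c) The linear part of $g_n^i$ is $h-it+O(n^{-b})$. If both cuts are shallow and $n<m$, their linear parts differ by $O(n^{-b}(1-n/m))$.*

Suppose that both cuts are shallow. By Claim 2(a), the margin is at least
$$\frac J\theta\big(\gamma_m-(1-\theta)\gamma_n\big)+\frac\kappa4\Gamma(n,m)-o(\gamma_n).$$
If $\gamma_m\ge(1-\theta/2)\gamma_n$, the first term is at least $\frac J2\max\{\gamma_n,\gamma_m\}$. Otherwise $\Gamma(n,m)\ge c\tau_n$, and this dominates both $\gamma_n$ and $\gamma_m$. If only the cut at $x_n$ is shallow, use Claim 2(b) and $v_m^i\ge(c_0+3)\tau_m$.

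Now let the cut at $x_n$ be deep. Where (4.8) applies, use the inequality $1+\theta(n-m)<e^{\theta(n-m)}$; only finitely many values of $n-m$ occur. Elsewhere, (4.7) applies. If $\sigma_m\ne i$, it combines with Claim 2(b) to give
$$G_n(x_m)\le(c_0+2)\tau_m-\tau_n.$$
If $\sigma_m=i$, we use Claim 2(a), the value $S_j(x_j)=o(\tau_n)$, and the inequality $\Gamma(j+2q,m)\ge\frac12\tau_m-\tau_{j+2q}$. They give
$$G_n(x_m)\le-\tfrac\kappa8\tau_m-\tfrac12\tau_n.$$
This proves (a). Part (b) follows from (4.7), (4.8) and Claim 2(c).

By Claim 1, the coefficients of $S_j-L_{j+2q}$ are $O(j^{-b-1})$. The formula for $L_j$ therefore gives (c) for shallow cuts. By (4.9), the linear part of $R_n$ is $O(n^{-b-1})$. Since $1/\lambda_n=O(n)$, this gives (c) for cuts of the first kind. For the second kind, use Claim 1 again. This proves Claim 4.

It remains to lead the algorithm into this sequence. Fix a large $n_1$ with $\sigma_{n_1}=-1$, and discard all points $x_m$ with $m<n_1$, together with their cuts. Only one discarded cut is needed in (4.6) for $n>n_1$, namely $S:=S_{n_1-q}$. It has sign $1$ and vanishes at $x_{n_1}$.

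**Claim 5.** *After adding finitely many coordinates and changing finitely many cuts, we can prefix points $z_0,\dots,z_{k-1}$, each with two cuts of positive level, so that:*

*(a) $h(z_0)=1$ and $\zeta(z_0)=0$, while $h<1$ at all later points;*

*(b) all margins involving a new or changed cut are bounded below by a positive constant, and each cut is nonpositive at all later points;*

*(c) for every point $z$ after $z_0$, the function $\pi_z$ is a nonnegative combination of earlier cuts vanishing at $z$, with equal total weights for the two signs.*

First replace the cut of sign $1$ at $x_{n_1}$ by
$$M_1\pi_{n_1+1}-S_{n_1}. \tag{4.10}$$
This gives (c) at $x_{n_1+1}$. By (4.2), (4.4) and $\theta q\ge3$,
$$\sup_{m\ge n_1+q}\Big(\pi_{n_1+1}(x_m)+\frac{1-\theta}{\theta}\pi_{n_1+1}(x_{n_1})\Big)<0.$$
For large $M_1$, the new cut therefore has three properties:

- its level exceeds the old level;
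- it is at most $-1$ at $x_m$ for $m\ge n_1+2$;
- its associated function $G$ is at most $-1$ at $x_m$ for $m\ge n_1+q$.

At $x_m$ with $n_1<m<n_1+q$, the cuts of sign $1$ are of the second kind. Raise their levels above $G(x_m)+1$. This does not affect (4.7).

Next, add a coordinate $u_0$ which vanishes at all $x_m$. Add $u_0$ to $S$, and make the same change in $R_n$ for $n_1<n\le n_1+q$. This preserves (4.6). It changes no other cut of sign $1$, as we leave the cuts of the second kind as they are.

Every cut of sign $1$ has $t$-coefficient $-1$. Hence there is a vector $e$, with only $h$, $\zeta$ and $t$ components, such that at $x_{n_1}+e$ we have $h=1$, $\zeta=0$ and $S=0$. Obtain $z_0$ from $x_{n_1}+e$ by increasing $u_0$ by $M_2$ and $t$ by $M_2-J\gamma_{n_1-q}$. Then $S(z_0)=J\gamma_{n_1-q}$.

We attach $S$ to $z_0$. Its level $v^*$ is unchanged, and so are its margins at the points $x_m$. For large $M_2$, all the other functions $G_n^1$ are at most $-1$ at $z_0$.

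Let $k$ be a large integer. For $0<l<k$, put
$$z_l=x_{n_1}+(1-l/k)e+e_l,$$
where $e_l$ is the unit vector of a new coordinate $u_l$. The cuts already defined do not depend on these coordinates. Write $z_k=x_{n_1}$. Then $S(z_l)=0$ for $1\le l\le k$.

The function $\chi=k\pi_{n_1}/\pi_{n_1}(z_0)$ satisfies $\chi(z_l)=k-l$. For $l\ge1$, the function $\chi-\chi(z_l)$ is a positive multiple of $\pi_{z_l}$, because the $(h,\zeta)$ coordinates of the $z_l$ lie on a segment starting at $(1,0)$. Let $v$ be the level of $S_{n_1}$, and put $V_l=ve^{\theta(k-l)}$. For $0\le l<k$, attach to $z_l$ the cut of sign $-1$
$$\theta V_l\big(\chi-\chi(z_{l+1})\big)-S. \tag{4.11}$$
It gives (c) at $z_{l+1}$, and it is negative at $z_m$ for $m\ge l+2$. Its level is $V_l$ if $l\ge1$, and $V_0-v^*$ if $l=0$. Its associated function satisfies
$$G\le V_l\big(1+\theta(\chi-\chi(z_l))\big)-S.$$
For large $k$, the margins of sign $-1$ are checked as follows.

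- At $z_m$, $m\ne l$, we have $G(z_m)\le V_l(1+\theta(l-m))<V_m$. If $m=0$, the difference is at least $V_0(1-(1+\theta)e^{-\theta})$, which exceeds $v^*$.
- At $x_m$, $m>n_1$, inequality (4.4) gives $\chi(x_m)\le-ck$. Hence $G(x_m)\le-1$, and the cut itself is also at most $-1$ there.
- At $z_l$, $0<l<k$, the functions $G_n^{-1}$ with $n\ge n_1$ are at most $v+C(k-l)/k$. Here $C$ is independent of $n$ and $k$, so this bound is less than $V_l$.
- At $z_0$ these functions are bounded independently of $k$, whereas $V_0\to\infty$.

Finally, for $0<l<k$, attach to $z_l$ the cut of sign $1$ with $G=M_3(2u_l-1)$. Its level is $M_3$, and $G=-M_3$ at every other point. A sufficiently large $M_3$ gives all the remaining margins. This proves Claim 5.

**Claim 6.** *There is an inner product for which a small perturbation of these cuts has all the properties in Lemma 1.*

Let $u(x)$ be the vector of all coordinates of $x-h(x)z_0$ other than $h$ and $\zeta$. For $\varepsilon>0$, define
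$$\langle x,y\rangle=h(x)h(y)+\zeta(x)\zeta(y)+\varepsilon\,u(x)\cdot u(y).$$
Then $\langle z_0,\cdot\rangle=h$, and
$$\pi_z^\varepsilon:=\frac{\langle z_0-z,\cdot-z\rangle}{1-h(z)}=\pi_z-\varepsilon\,\frac{u(z)\cdot(u-u(z))}{1-h(z)}.$$
Replace $\pi_z$ by $\pi_z^\varepsilon$ in the cuts of the first kind and in (4.10) and (4.11). Keep all scalar coefficients, including $\lambda_n$, fixed. Each of these cuts still vanishes at the next point. The identities in Claim 5(c) now hold for $\pi_z^\varepsilon$, and taking gradients gives (ii).

We have $|u(x_m)|=O(\tau_m^a)$ and $n\tau_n^{a}=\tau_n^{1-a}$. Therefore a cut of the first kind at $x_n$ changes at $x_m$ by
$$O\big(\varepsilon n\tau_n^a(\tau_n^a+\tau_m^a)\big)=O\big(\varepsilon(\tau_n+\tau_m)\big).$$
Its level changes by $O(\varepsilon\tau_n)$, and its linear part by $O(\varepsilon n^{-b})$. The changes at the prefixed points, and those of (4.10) and (4.11), are $O(\varepsilon)$. Shallow cuts are unchanged.

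The perturbed cuts were uniformly negative at all points after the next one, in the sense of Claim 4(b). For small $\varepsilon$, they therefore remain nonpositive there, and the margin estimates of Claims 4 and 5 persist with smaller constants. Fix such an $\varepsilon$. This proves (i).

Since $b(1+1/\beta)=s$, Claim 4(c) gives
$$\|\nabla g_n^i-\nabla g_m^i\|^{1+1/\beta}\le C(\tau_n+\tau_m).$$
For two shallow cuts with $n<m$, it gives the better bound
$$\|\nabla g_n^i-\nabla g_m^i\|^{1+1/\beta}\le C\tau_n(1-n/m)^2\le C\,\Gamma(n,m).$$
Thus (iii) follows from Claims 4(a) and 5(b), since all levels and gradients are bounded.

The linear parts converge to $h-it$. These two functionals are linearly independent and have average $h=\langle z_0,\cdot\rangle$, which proves (iv). Lastly,
$$\|z_0\|=1,\qquad \|x_m\|^2\ge\kappa\tau_m,\qquad \langle z_0,x_m\rangle\ge\tau_m,$$
and $h>0$ at the prefixed points. Renumbering the sequence so that it starts at $z_0$ gives (v). This completes the proof of Lemma 1. □

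## 5. Zeroes of Monotone Operators and Equilibrium Problems

In Euclidean space, the projection onto $K_i$ is the resolvent of the normal cone operator of $K_i$. It is also the resolvent of the zero bifunction on $K_i\times K_i$. Taking $\beta=0$ and $\theta=1/2$ in Theorem 2, we obtain a lower bound for two further algorithms of [11].

**Corollary 1.** *For every $s>1$, each of the algorithms in [11, Corollaries 4 and 6] has an instance with $N=2$, $f=\frac12\|\cdot\|^2$ and zero errors, in a finite-dimensional Euclidean space, such that the common solution set has nonempty interior and $\|x_n-\bar x\|^2\ge cn^{-s}$ for all $n\ge1$.*

## 6. The Cutting Plane Method

Linearizing the constraints at the iterates, instead of projecting, gives the following form of Kelley's method [7]. The point $x_{n+1}$ is the metric projection of $x_0$ onto
$$\{z:\varphi_i(x_j)+\langle\nabla\varphi_i(x_j),z-x_j\rangle\le0,\quad 1\le i\le N,\ 0\le j\le n\}. \tag{6.1}$$
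Every subproblem has a unique solution.

**Corollary 2.** *Let $0\le\beta<1$ and $s>(1+\beta)/(1-\beta)$. There are two continuously differentiable $\beta$-smooth convex functions on a finite-dimensional Euclidean space, satisfying Slater's condition, and a point $x_0$, for which (6.1) gives $\|x_n-\bar x\|^2\ge cn^{-s}$ for all $n\ge1$.*

**Proof.** As before, assume that $\beta>0$. Take $\theta=1$ in Lemma 1, and apply Proposition 3 to $(x_n,g_n^i)$ for each sign. The resulting functions have linearization $g_n^i$ at $x_n$. By (i) and (ii), the method generates $\{x_n\}$. Both functions vanish at $0$, so (iv) gives Slater's condition and $\bar x=0$. The estimate is (v). □

**Remark 1.** We have not determined whether the value $s=(1+\beta)/(1-\beta)$ is itself attained, or what the best exponent is in a prescribed dimension. We also do not claim that Theorem 1 is sharp when $\nu>2$.
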